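# Exact safety factors for *a priori* probabilistic bounds in robust counterpart optimization: ellipsoidal sets with known distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guzman, Matthews and Floudas size an ellipsoidal uncertainty set by treating its $n$ independent parameters as equally weighted and giving each the largest of their cumulant generating functions. We determine how unsafe this rule can be. It can fail even when every distribution meets the concavity condition under which it was proposed. Under that condition, the smallest factor on the radius that restores the guarantee at every level $\epsilon$ is $\sqrt{4n/(3n+1)}$. Without the condition, it is $\sqrt n$. For $\epsilon\le10^{-4}$, the worst true violation probability over all $n$ is exactly $1/(4\ln(1/\epsilon))$ for symmetric distributions and $1/(1+2\ln(1/\epsilon))$ in general. The concavity condition, conjectured for all bounded symmetric distributions, holds for all symmetric densities whose $1/p$-th power is concave on the support if and only if $p\le(\sqrt{33}-1)/2$. We also give a replacement bound that needs neither symmetry nor concavity. For bounded parameters, it has the exact exponential rate when the parameters are replicated.

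## 1. Introduction

A robust counterpart protects a constraint against every parameter value in an uncertainty set. An *a priori* bound converts the size of that set into a probability of constraint violation before the model is solved. Tighter bounds permit smaller sets and better objective values, so it matters how far they can be tightened before the guarantee is lost.

Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) gave bounds that use only symmetry and support. Nemirovski and Shapiro (2007) used moment generating functions to approximate chance constraints, and Kang et al. (2013) used them to size interval + polyhedral sets. Chen et al. (2007) and Bertsimas et al. (2021) obtained sub-Gaussian guarantees for broad families of sets. On a Euclidean ball of radius $\Omega$, these take the form $\exp(-\Omega^2/2\bar\sigma^2)$, where $\bar\sigma^2$ is the largest variance proxy.

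Guzman et al. (2017), hereafter GMF, proposed the dimension-dependent bounds (GMF7′) and (GMF10′) for ellipsoidal and interval + ellipsoidal sets. Both take the maximum of the cumulant generating functions and evaluate it at equal weights. We call this the *maximum rule*. It was derived under a concavity condition, (C₂), on each distribution. Conjecture 1 of GMF asserts that every bounded symmetric distribution meets this condition.

A maximum of concave functions need not be concave. This raises the question studied here: **by exactly how much must the radius given by the maximum rule be enlarged, and how large can the violation probability be if it is not?**

Condition (C₂) implies strict sub-Gaussianity, which fails for some bounded symmetric distributions and whenever the third central moment is nonzero (Arbel et al., 2020). The failure of Conjecture 1 is therefore implicit in earlier work. To our knowledge, the failure of the maximum rule under (C₂), the sharp constants below, and the sharp range of shapes for which the conjecture holds are new.

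Section 2 fixes the notation. Section 3 determines the safety factors and the cases that need no correction. Section 4 presents a replacement bound and its implementation, and Section 5 compares the results and concludes. Two auxiliary lemmas are proved in Appendix A.

## 2. Background

### 2.1. Uncertainty sets

Consider one constraint,
$$a^\top x+\sum_{j=1}^n\xi_j\hat a_jx_j\le b .$$
Throughout, the $\xi_j$ are independent, nonconstant and of mean zero, and $\Lambda_j(t)=\ln\mathbf E e^{t\xi_j}$ is finite for all real $t$. The ellipsoidal set is $\{\|\xi\|_2\le\Omega\}$. When $|\xi_j|\le1$ for all $j$, we also consider the interval + ellipsoidal set, which is its intersection with $[-1,1]^n$.

For both sets, the exact *a priori* probability of constraint violation is
$$V(\Omega)=\sup_{\|\delta\|_2=1}\Pr\{\delta^\top\xi>\Omega\}. \tag{1}$$
Relation (11) of GMF shows that no robust solution has a larger violation probability. Conversely, a point with $\hat a_jx_j=\delta_j$ and $b-a^\top x=\Omega$ is feasible for both counterparts, and it violates the constraint exactly when $\delta^\top\xi>\Omega$.

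### 2.2. Probabilistic bounds

For $t\ge0$, define
$$H_j(t)=\max\{\Lambda_j(t),\Lambda_j(-t)\},\qquad H(t)=\max_jH_j(t).$$
A distribution meets **condition (C₂)** if $s\mapsto H_j(\sqrt s)$ is concave on $[0,\infty)$. For symmetric distributions, $H_j=\Lambda_j$. When the orientation $g_j=\pm1$ of GMF exists, $H_j(t)=\Lambda_j(g_jt)$. Bounds (GMF7′) and (GMF10′) thus both assert that
$$V(\Omega)\le\inf_{t>0}\exp\big(-t\sqrt n\,\Omega+nH(t)\big).$$
For $\epsilon\in(0,1)$, write $L=\ln(1/\epsilon)$. The maximum rule prescribes the radius
$$\Omega_G=\inf_{t>0}\frac{L+nH(t)}{t\sqrt n}. \tag{2}$$
Normal, uniform and Rademacher distributions meet (C₂) (GMF, Appendix C). Among symmetric distributions, the condition is preserved by scaling and by independent sums.

We will repeatedly use the notation
$$\lambda=H(1),\qquad \Omega_1=\frac{L+n\lambda}{\sqrt n}\ \ge\ \Omega_G. \tag{3}$$
To prove an upper bound on $V(\kappa\Omega_G)$ over a class of distributions closed under scaling, it suffices to prove it for $V(\kappa\Omega_1)$. Indeed, replacing $\xi$ by $t\xi$ then covers each $t$ in (2), and tail probabilities are right-continuous.

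## 3. Safety of the Maximum Rule

### 3.1. Distributions that meet condition (C₂)

The first theorem gives the exact trade-off between enlarging the radius and weakening the guarantee.

**Theorem 1.** *Given that every $\xi_j$ meets (C₂), and given $\rho\ge\frac12(1+n^{-1/2})$, the following holds for every $\epsilon\in(0,1)$:*
$$V(\kappa\,\Omega_G)\le\epsilon^\rho,\qquad \kappa=\frac{2\rho}{\sqrt{4\rho-1+1/n}}. \tag{4}$$
*For each $n$ and $\rho$, no smaller factor works for all such distributions and all $\epsilon$. This remains true for symmetric log-concave densities that meet (C₂) and have support exactly $[-1,1]$.*

*Proof.* Put $A=4\rho-1+1/n$. The assumption on $\rho$ gives $\kappa\ge1$. Completing the square gives
$$(n-1)\lambda^2+4\lambda\rho L=4\rho\lambda\sqrt n\,\Omega_1-An\lambda^2\le\kappa^2\Omega_1^2, \tag{5}$$
with equality when
$$\rho L=\lambda\big(n(\rho-\tfrac12)+\tfrac12\big). \tag{6}$$
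If $\rho L\ge\lambda$, then (4) follows from (5) and Lemma 1(ii) with $T=\rho L$.

If $\rho L\le\lambda$, Lemma 1(i) shows that it is enough to prove
$$\sqrt{(n-1)\lambda^2+(\lambda+\rho L)^2}\le\kappa\,\frac{L+n\lambda}{\sqrt n}.$$
The left side is convex in $L$ and the right side is affine. The inequality holds at $L=0$ because $\kappa\ge1$, and at $L=\lambda/\rho$ by (5). It therefore holds between these points.

For sharpness, let $\xi_1,\dots,\xi_{n-1}$ be uniform on $[-\lambda,\lambda]$, and let $\xi_n$ be normal with variance $2\lambda$. Then $H(1)=\lambda$. Choose $L$ by (6), and put
$$z=\big(\lambda,\dots,\lambda,2\sqrt{\lambda\rho L}\big),\qquad\delta=z/\|z\|_2 .$$
Equality in (5) gives $\|z\|_2=\kappa\Omega_1$. Fix $\eta\in(0,1)$. If $\xi_j>\eta z_j$ for all $j$, then $\delta^\top\xi>\eta\kappa\Omega_1$. With $Z$ standard normal, it follows that
$$\Pr\{\delta^\top\xi>\eta\kappa\Omega_1\}\ge\Big(\frac{1-\eta}2\Big)^{n-1}\Pr\{Z>\eta\sqrt{2\rho L}\}=e^{-(\eta^2+o(1))\rho L}$$
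as $\lambda\to\infty$. This exceeds $\epsilon^\rho$ for large $\lambda$, so the factor $\eta\kappa$ fails.

Finally, fix such a $\lambda$ and let $w=\sqrt{6\lambda m}$ for a large integer $m$. Replace $\xi_n$ by the average of $m$ independent uniform variables on $[-w,w]$. To each other $\xi_j$, add the average of $m^2$ independent uniform variables on $[-(w-\lambda),w-\lambda]$. The new distributions are symmetric and log-concave, meet (C₂), and have support $[-w,w]$. As $m\to\infty$, they converge weakly to the old ones, and eventually $H(1)\le\lambda$. The strict failure therefore persists. Dividing every parameter by $w$ completes the proof. ∎

**Corollary 1.1.** *Given that every $\xi_j$ meets (C₂),*
$$V\Big(\sqrt{\tfrac{4n}{3n+1}}\;\Omega_G\Big)\le\epsilon,\qquad V(\Omega_G)\le\epsilon^{(1+1/\sqrt n)/2}.$$
*For each $n$, neither the factor nor the exponent can be improved uniformly over the distributions and $\epsilon$.*

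*Proof.* Take $\rho=1$ and $\rho=\frac12(1+n^{-1/2})$. The latter gives $\kappa=1$, and every larger $\rho$ gives $\kappa>1$. ∎

*Remark 1.* Corollaries 2.1 and 5.1 of GMF are thus false as stated for every $n\ge2$. Multiplying the radius by $2/\sqrt3\approx1.155$ repairs them in all dimensions.

**Example 1.** Let $n=2$. Let $\xi_1=\pm0.9$ with equal probabilities, and let $\xi_2$ be the average of two independent Rademacher variables. Both meet (C₂). Take $\epsilon=0.124$. At $t=6.9$, we have $H(t)=\ln\cosh6.21<5.5169$, so
$$\Omega_G<1.3447<\sqrt{1.81}.$$
The realization $(0.9,1)$ has norm $\sqrt{1.81}$ and probability $1/8$. Hence $V(\Omega_G)\ge0.125>\epsilon$.

### 3.2. General symmetric and asymmetric distributions

Conjecture 1 of GMF would permit the maximum rule for all bounded symmetric parameters. The next two theorems measure the consequences of dropping (C₂), first at fixed $n$ and then at fixed $\epsilon$.

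**Theorem 2.** *Given $\rho\ge n^{-1/2}$, the inequality $V(\rho\sqrt n\,\Omega_G)\le\epsilon^\rho$ holds for every $\epsilon\in(0,1)$. For each $n$ and $\rho$, no smaller factor works for all distributions and all $\epsilon$. This remains true for identically distributed parameters with a symmetric log-concave density on $[-1,1]$.*

*Proof.* Since $\rho^2n\ge1$ and $\rho n\ge1$,
$$(n-1)\lambda^2+(\lambda+\rho L)^2\le\rho^2(L+n\lambda)^2 .$$
Lemma 1(i) now gives the inequality.

For sharpness, fix $0<\eta<t<1$ and first take the density $e^{-|x|}/2$, for which $H(t)=-\ln(1-t^2)$. For large $L$,
$$\Pr\Big\{\xi_1>\eta\rho\,\frac{L+nH(t)}t\Big\}=\tfrac12e^{-\eta\rho(L+nH(t))/t}>e^{-\rho L}.$$
The strict inequality persists when the density is truncated to a long enough symmetric interval and renormalized, because both $H(t)$ and the distribution converge. By (2), the factor $\eta\rho\sqrt n$ fails for the truncated density. Rescale its support to $[-1,1]$. ∎

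**Theorem 3.** *Given $\epsilon\le10^{-4}$, the supremum of $V(\Omega_G)$ over all $n$ equals*
$$\frac1{4L}\ \text{ over symmetric distributions},\qquad\frac1{1+2L}\ \text{ over all distributions}.$$
*These values are lower bounds for every $\epsilon\le1/2$, even with identically distributed parameters on $[-1,1]$.*

*Proof.* We begin with the lower bounds. For a fixed common distribution with variance $\sigma^2$, taking $t=\sqrt{2L/n}/\sigma$ in (2) gives $\limsup_n\Omega_G\le\sigma\sqrt{2L}$.

In the symmetric case, put mass $q<1/(4L)$ at each of $\pm1$ and the rest at $0$. In the general case, put mass $q<1/(1+2L)$ at $1$ and the rest at $-q/(1-q)$. In both cases $\sigma\sqrt{2L}<1$. Hence $V(\Omega_G)\ge\Pr\{\xi_1=1\}=q$ for large $n$.

For the upper bounds, note that $L\ge9.21$. We use (3) and distinguish two cases.

*Case $\lambda\ge1.2$.* Put $T=\ln(4L)$. Then $T^2+2.4T\le2.4L$. Indeed, at $L=9.21$ the left side is below $21.7$ and the right side is above $22.1$, and thereafter the left side has derivative $(2T+2.4)/L<2.4$. Consequently $T^2\le2\lambda(L-T)$, and
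$$(n-1)\lambda^2+(\lambda+T)^2\le n\lambda^2+2\lambda L\le\Omega_1^2 .$$
Lemma 1(i) gives $V(\Omega_1)\le1/(4L)$, which is the smaller of the two claimed values.

*Case $\lambda<1.2$.* We first show that
$$\cosh\big(2\sqrt{N\nu}\big)-1\ \ge\ 2N\big(\exp(e^\nu-1)-1\big)\qquad(N\ge9,\ 0<\nu\le1.3). \tag{7}$$
The Taylor series of $\cosh$ bounds the left side below by $2N\nu(1+3\nu+3.6\nu^2)$. Write $\exp(e^\nu-1)-1=\nu+\nu^2+\nu^3r(\nu)$. The function $r$ has nonnegative Taylor coefficients, and $r(1.3)<4.8$. Since $\nu+4.8\nu^2\le3\nu+3.6\nu^2$ on $[0,1.3]$, inequality (7) follows.

Next, the function
$$y\mapsto\frac{\mathbf Ee^{y\xi_j}-1}{y^2}=\int_0^1(1-v)\,\mathbf E\big[\xi_j^2e^{vy\xi_j}\big]\,dv$$
is convex, and it is at most $e^\lambda-1$ at $y=\pm1$. Hence $\mathbf Ee^{y\xi_j}\le1+y^2(e^\lambda-1)$ for $|y|\le1$. For $S=\delta^\top\xi$ with $\|\delta\|_2=1$, independence gives
$$\mathbf Ee^{\pm S}\le\exp(e^\lambda-1). \tag{8}$$
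Also $\Omega_1\ge\omega:=2\sqrt{\lambda L}$.

If the distributions are symmetric, Markov's inequality, (8), and (7) with $(N,\nu)=(L,\lambda)$ give
$$\Pr\{S>\omega\}\le\frac{\mathbf E\cosh S-1}{2(\cosh\omega-1)}\le\frac1{4L}.$$

In general, put $u=\sqrt{\lambda/L}$, $\nu=\lambda+u^2/2<1.3$ and $N=L+\frac12$. Then $\omega+u=2\sqrt{N\nu}$. By (8) and $\cosh u\le e^{u^2/2}$,
$$\mathbf E\cosh(S+u)\le\exp(e^\lambda-1+u^2/2)\le\exp(e^\nu-1).$$
Markov's inequality and (7) give
$$\Pr\{S>\omega\}\le\frac{\mathbf E\cosh(S+u)-1}{\cosh(\omega+u)-1}\le\frac1{2N}=\frac1{1+2L}.\qquad∎$$

**Example 2.** Take $n=12$, as in the planning problem of GMF, and $\epsilon=0.01$. Let each parameter have mass $0.035$ at each of $\pm1$ and the rest at $0$. Choosing $t=2.2$ in (2) gives $\Omega_G<0.96$. The true violation probability can therefore reach at least $3.5\%$.

### 3.3. Cases that need no correction

The correct hypothesis for the maximum rule concerns the maximum itself.

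**Theorem 4.** *Given a finite family of bounded distributions, consider all constraints in which each member occurs at least once and no other distribution occurs. Then $V(\Omega_G)\le\epsilon$ for all these constraints and all $\epsilon$ if and only if $s\mapsto H(\sqrt s)$ is concave.*

*Proof.* If the function is concave, Jensen's inequality gives $\sum_j\Lambda_j(\theta\delta_j)\le nH(\theta/\sqrt n)$. The conclusion follows from Chernoff's inequality, as in GMF.

Otherwise, consider the least concave majorant of $H(\sqrt s)$. It is unbounded, and hence strictly increasing. It is also at most a constant multiple of $\sqrt s$. A maximal interval on which it exceeds $H(\sqrt s)$ is therefore bounded, and the majorant is affine there with positive slope. Thus there exist $\beta>0$, a constant $F$, and $0\le t_1<t_2$ such that
$$H(t)\le F+\frac{t^2}{2\beta}\qquad(t\ge0),$$
with equality at $t_1,t_2$ and strict inequality between them.

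For $i=1,2$, choose a member of the family whose cumulant generating function $\Lambda_{(i)}$ equals $H$ at $t_i$. We may reflect it if necessary, since reflection does not change $V$. Tangency gives
$$z_i:=\Lambda_{(i)}'(t_i)=t_i/\beta,\qquad t_iz_i-\Lambda_{(i)}(t_i)=\beta z_i^2/2-F .$$
Put $z=\sqrt{(z_1^2+z_2^2)/2}$, $t=\beta z\in(t_1,t_2)$, and $J=\beta z^2/2-F\ge0$. The strict inequality at $t$ allows us to choose $\ell$ with
$$J<\ell<tz-H(t).$$
For $\epsilon=e^{-n\ell}$, equation (2) gives $\Omega_G\le\sqrt n\,z'$, where $z'=(\ell+H(t))/t<z$. Give $n/2+O(1)$ parameters each of the two chosen distributions. Lemma 2 yields $V(\Omega_G)\ge e^{-n(J+o(1))}>\epsilon$ for large $n$. ∎

**Corollary 4.1.** *Given identically distributed bounded parameters with $\mathbf E\xi_1^3\ne0$, the maximum rule fails for some $n$ and $\epsilon$. This includes every asymmetric triangular distribution.*

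*Proof.* We have $H(\sqrt s)=\sigma^2s/2+|\mathbf E\xi_1^3|s^{3/2}/6+O(s^2)$, which lies above its tangent at $0$ for small $s>0$. A triangular distribution with mean zero, endpoints $a<0<b$ and mode $c\neq0$ has third moment $abc/10\ne0$. ∎

*Remark 2.* Appendix C of GMF states that asymmetric triangular distributions meet (C₂). The calculation there uses $g=1$ with $c>0$, whereas the required orientation is $g=-1$. The symmetric case studies of GMF that use (GMF7′) are unaffected, because the uniform distribution dominates in them and Theorem 4 applies.

For identically distributed bounded parameters, Theorem 4 shows that (C₂) is exactly what is needed. We next determine which concavity assumptions on a density guarantee it.

**Theorem 5.** *Given $p>0$, every symmetric density $f$ with bounded interval support, on which $f^{1/p}$ is concave, meets (C₂) if and only if $p\le(\sqrt{33}-1)/2$.*

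The proof combines a moment comparison going back to Borell (1973), in the crossing form used by Eskenazis et al. (2018), with the ultra sub-Gaussian sequences of Nayar and Oleszkiewicz (2012). For the extremal density, the question reduces to log-concavity of a Mittag-Leffler function, studied by Garrappa et al. (2024). Other sufficient conditions appear in Barthe and Koldobsky (2003).

*Proof.* Write $m_k(f)=\int x^{2k}f$ and $c_k=k!\,m_k(f)/(2k)!$. Then
$$C(s):=\mathbf Ee^{\sqrt s\,\xi}=\sum_{k\ge0}c_k\frac{s^k}{k!}.$$
Fix $k\ge1$. Choose $\alpha,w>0$ so that $g(x)=\alpha(1-|x|/w)_+^p$ has the same moments $m_{k-1}$ and $m_k$ as $f$.

Concavity of $f^{1/p}$ shows that $\{x>0:f(x)>g(x)\}$ is an interval. If it has endpoints $x_1,x_2$, then
$$x^{2k-2}(x^2-x_1^2)(x^2-x_2^2)\big(f(x)-g(x)\big)\le0 .$$
Integration gives $m_{k+1}(f)\le m_{k+1}(g)$. The same inequality is immediate if the interval is empty. Hence $c_{k+1}c_{k-1}/c_k^2$ is at most its value for $g$.

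For $g$, the beta integral gives, for every $i\ge1$,
$$w^2\,\frac{c_{i-1}}{c_i}=\frac{(2i+p)(2i+p+1)}i=4i+4p+2+\frac{p(p+1)}i .$$
This sequence is nondecreasing exactly when $p(p+1)\le8$, which is the stated range. In that range, $c_{k+1}/c_k$ is therefore nonincreasing for $f$.

Now $C'(s)/C(s)$ is the mean of $c_{K+1}/c_K$ when $\Pr\{K=k\}$ is proportional to $c_ks^k/k!$. Its derivative is $s^{-1}\operatorname{Cov}(K,c_{K+1}/c_K)\le0$, so $\ln C$ is concave.

If $p(p+1)>8$, the density proportional to $(1-|x|)_+^p$ has $(\ln C)''(0)=c_2-c_1^2>0$. ∎

*Remark 3.* Theorem 5 covers all symmetric densities that are concave on their support. It also covers the raised cosine density $\cos^2(\pi x/2)$, with $p=2$. The density $2(1-|x|)_+^3$ is a counterexample to Conjecture 1.

## 4. A Replacement Bound and Its Implementation

The maximum can be avoided by placing parabolas of a common curvature above the individual cumulant generating functions. For $\beta>0$, define
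$$F_j(\beta)=\sup_{t\in\mathbb R}\Big\{\Lambda_j(t)-\frac{t^2}{2\beta}\Big\},\qquad B(\Omega)=\inf_{\beta>0}\exp\Big(-\frac{\beta\Omega^2}2+\sum_jF_j(\beta)\Big). \tag{9}$$
The function $F_j$ is familiar as the Curie–Weiss free energy (Ellis and Newman, 1978). Restricting (9) to those $\beta$ for which every $F_j$ vanishes gives the sub-Gaussian bound.

**Theorem 6.** *The bound $V(\Omega)\le B(\Omega)$ holds for every $\Omega>0$. Given in addition that $w_j=\operatorname{ess\,sup}|\xi_j|<\infty$ and $\Omega^2<\sum_jw_j^2$, let $V_m$ denote (1) for the constraint with $m$ independent copies of each $\xi_j$. Then*
$$\lim_{m\to\infty}V_m(\sqrt m\,\Omega)^{1/m}=B(\Omega). \tag{10}$$

*Proof.* For a unit vector $\delta$, we have $\sum_j\Lambda_j(\theta\delta_j)\le\sum_jF_j(\beta)+\theta^2/(2\beta)$. Chernoff's inequality with $\theta=\beta\Omega$ proves the bound. Applied to the replicated constraint, it gives $V_m(\sqrt m\,\Omega)\le B(\Omega)^m$.

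For the reverse inequality, take $\omega>\Omega$ with $\omega^2<\sum_jw_j^2$. Hoeffding's lemma gives $F_j(\beta)=0$ for small $\beta$. Taking $t=\pm\beta w_j$ gives $\liminf_{\beta\to\infty}F_j(\beta)/\beta\ge w_j^2/2$. The infimum defining $B(\omega)$ is therefore attained at some $\beta>0$.

At this $\beta$, let $t_j^-$ and $t_j^+$ be maximizers in the definition of $F_j$ of least and greatest modulus. Put $z_j^\pm=t_j^\pm/\beta=\Lambda_j'(t_j^\pm)$. All maximizers satisfy $|t|\le2\beta w_j$. By Danskin's formula for a maximum over a compact set, the left and right derivatives of $F_j$ are $(z_j^-)^2/2$ and $(z_j^+)^2/2$. Optimality of $\beta$ therefore gives a $\tau\in[0,1]$ with
$$\omega^2=\sum_j\big[(1-\tau)(z_j^-)^2+\tau(z_j^+)^2\big].$$
Moreover, $t_j^\pm z_j^\pm-\Lambda_j(t_j^\pm)=\beta(z_j^\pm)^2/2-F_j(\beta)$.

Split the copies of each $\xi_j$ in proportions $1-\tau$ and $\tau$, and apply Lemma 2. This gives $\liminf_mV_m(\sqrt m\,\Omega)^{1/m}\ge B(\omega)$. As a function of $\omega^2\in(0,\sum_jw_j^2)$, $\ln B(\omega)$ is finite and concave, and hence continuous. Letting $\omega\downarrow\Omega$ proves (10). ∎

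*Remark 4.* Call a bound *multiplicative* if replicating the parameters $m$ times and multiplying the radius by $\sqrt m$ raises its value to the $m$th power. The bound of Ben-Tal and Nemirovski, the sub-Gaussian bound, bound (GMF2′) and the maximum rule all have this property. Under the assumptions of (10), every multiplicative bound that is valid for all replications is at least $B$. Bounds with a prefactor, such as that of He et al. (2023) for uniform distributions, fall outside this comparison.

To implement (9), choose $\beta>0$ with all $F_j(\beta)$ finite and set
$$\Omega=\sqrt{\frac2\beta\Big(L+\sum_jF_j(\beta)\Big)}. \tag{11}$$
Every such $\beta$ gives a safe radius, so the search over $\beta$ may be stopped at any point. Each $F_j$ requires a global maximization in one variable. Under (C₂), this is the concave problem $\sup_{s\ge0}\{H_j(\sqrt s)-s/(2\beta)\}$.

**Example 3.** Example 3 of GMF has one uniform, one symmetric triangular and one raised cosine parameter on $[-1,1]$, with $\epsilon=0.1$. At $\beta=7$, the values of $F_j$ are approximately $0.946$, $0.059$ and $0$. Equation (11) certifies $\Omega=0.973$. The maximum rule gives $1.139$, and the sub-Gaussian bound gives $1.239$.

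## 5. Comparison and Conclusion

Table 1 collects the sharp constants. Each is optimal, for fixed $n$, over all distributions in the class and all $\epsilon$.

**Table 1.** Guarantees provided by the maximum rule.

| Distributions | Least safe factor on $\Omega_G$ | Largest $\rho$ with $V(\Omega_G)\le\epsilon^\rho$ |
|---|---|---|
| Each meets (C₂) | $\sqrt{4n/(3n+1)}$ | $\frac12(1+n^{-1/2})$ |
| Bounded and symmetric | $\sqrt n$ | $n^{-1/2}$ |
| General | $\sqrt n$ | $n^{-1/2}$ |

Condition (C₂) does not make the maximum rule valid for mixed distributions, but it limits the necessary enlargement of the radius to less than $15.5\%$. Without the condition, the worst violation probability over all dimensions decays only like $1/\ln(1/\epsilon)$. Bound (9) avoids both failures and can also give a smaller set.

The extremal examples in Theorems 1 and 2 let $\epsilon$ tend to zero. We have not determined the best factor when both $n$ and $\epsilon$ are fixed, or the largest $\epsilon$ for which the equalities of Theorem 3 hold.

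## Appendix A. Lemmas for Sections 3 and 4

**Lemma 1.** *Given $\lambda=H(1)$ and $T>0$, the inequality $V(R)\le e^{-T}$ holds for $R>0$ in each of the following cases:*

*(i) $R^2=(n-1)\lambda^2+(\lambda+T)^2$.*

*(ii) $R^2=(n-1)\lambda^2+4\lambda T$, provided that $T\ge\lambda$ and every $\xi_j$ meets (C₂).*

*Proof.* Fix a unit vector $\delta$ and put $d=\max_j|\delta_j|$. Convexity gives $\Lambda_j(y)\le\lambda|y|$ for $|y|\le1$. Chernoff's inequality with $\theta=1/d$ then gives $\Pr\{\delta^\top\xi>Q\}\le e^{-T}$, where
$$Q=Td+\lambda\|\delta\|_1\le(\lambda+T)d+\lambda\sqrt{(n-1)(1-d^2)} .$$
The Cauchy–Schwarz inequality proves (i).

For (ii), suppose first that $Rd\le2\lambda$. The arithmetic–geometric mean inequality gives
$$Q\le(\lambda+T)d+\frac{(n-1)\lambda^2}{2R}+\frac R2(1-d^2)=R-\frac{(2\lambda-Rd)(2T-Rd)}{2R}\le R .$$

Suppose instead that $Rd>2\lambda$, and put $\theta=R/(2\lambda)$. Condition (C₂) gives $\Lambda_j(y)\le\lambda y^2$ for $|y|\ge1$. Together with the bound for $|y|\le1$, this gives $\Lambda_j(y)\le\lambda(y^2+\frac14)$ for all $y$. Since $\theta d>1$, the additive term is unnecessary for at least one coordinate. Therefore
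$$\ln\Pr\{\delta^\top\xi>R\}\le-\theta R+\lambda\theta^2+\frac{(n-1)\lambda}4=-T.\qquad∎$$

The second lemma is Cramér's classical change of measure, applied to blocks of parameters.

**Lemma 2.** *Given finitely many bounded distributions with cumulant generating functions $\Lambda_{(i)}$, real numbers $t_i$, and weights $\mu_i\ge0$, put $z_i=\Lambda_{(i)}'(t_i)$. Suppose that the $m$th constraint in a sequence contains disjoint blocks of $m\mu_i+O(1)$ parameters with these distributions, and let $V_m$ denote (1) for that constraint. If $\omega>0$ and $\omega^2<\sum_i\mu_iz_i^2$, then*
$$\liminf_{m\to\infty}\frac1m\ln V_m(\sqrt m\,\omega)\ge-\sum_i\mu_i\big(t_iz_i-\Lambda_{(i)}(t_i)\big).$$

*Proof.* Give weight $z_i$ to each parameter in block $i$ and weight zero to all others, and normalize to obtain $\delta$. Reweight each parameter in block $i$ by the density $e^{t_i\xi-\Lambda_{(i)}(t_i)}$.

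Under the new measure, Chebyshev's inequality shows that, with probability tending to one, every block sum is within $m^{2/3}$ of $m\mu_iz_i$. On this event, $\delta^\top\xi>\sqrt m\,\omega$ for large $m$. On the same event, the density of the original measure with respect to the new one is
$$\exp\Big(-m\sum_i\mu_i\big(t_iz_i-\Lambda_{(i)}(t_i)\big)+o(m)\Big).$$
Integrating this density over the event proves the claim. ∎
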